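\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\renewcommand{\thesection}{\arabic{section}}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Prob}{\mathsf{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\CH}{\mathrm{CH}}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Invariant Matching under Log-Concave Noise: A Sharp Factor of Two with Predictor-Dependent Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The invariant matching property of Du and Xiang predicts an intervened response in an unseen environment through a fixed linear relation with one feature computed from unlabeled data. The relation is optimal for Gaussian noise. We ask how much a relation that is linear in the feature must lose for other noise. We work at the population level, in acyclic linear structural causal models where the coefficients of the response are intervened, and where the response and its $q\ge1$ children have log-concave noise. If the coefficient of the feature and the offset may be invariant functions of the predictors, then one matching has at most twice the mean square error of the conditional mean, in every environment. The factor two is attained on every graph. For $q=1$, this matching is the original one. For general $q$, the worst-case factor of the original matching lies between $q+1$ and $2(q+1)$. The main step is a sharp inequality: for a scalar signal in independent additive noise, both log-concave, the linear MMSE is at most twice the MMSE.
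\end{abstract}

\begin{IEEEkeywords}
Distribution generalization, invariant matching, log-concave noise, MMSE estimator, Pitman estimator
\end{IEEEkeywords}

\section{Introduction}
Suppose that a response $Y$ is to be predicted from $X=(X_1,\ldots,X_d)^\top$ in an environment where no labels are available. Methods based on causal invariance~\cite{peters,pfister} need the assignment of $Y$ to stay fixed. Du and Xiang~\cite{du22} removed this requirement in linear structural causal models (SCMs). With $U$ indexing the environment and $\E_l$ denoting the linear minimum mean square error (LMMSE) estimator, their \emph{invariant matching property} is the identity
\begin{equation}
\E_l[Y|X;U]=\lambda\E_l[X_k|X_S;U]+\eta^\top X, \label{imp}
\end{equation}
where $\lambda$ and $\eta$ are free of $U$. Adapting to a new environment thus takes one linear regression among the predictors. Later work treats interventions on $X$~\cite{du23}, combinations of features~\cite{lasso}, and classification~\cite{goddard24,goddard26}.

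The best predictor, however, is the MMSE estimator $\E[Y|X,U]$, and \cite[Remark~3]{du22} points out that it need not obey such a relation when the noise is not Gaussian. It is shown in~\cite{du23} that an unrestricted nonlinear function of $X$ and the feature is available instead. To our knowledge, the cost of keeping the relation linear in the feature has not been quantified.

In this work, we determine this cost. We first find the minimax predictor among those that are affine in the feature, with a coefficient and an offset that are invariant functions of $X$ (Theorem~\ref{thm:opt}). If $Y$ and its $q\ge1$ children have log-concave noise, its error is at most twice the MMSE, and equality occurs on every graph (Theorem~\ref{thm:main}). For one child, this is a sharp guarantee for~\eqref{imp} itself. For more children, the worst-case loss of~\eqref{imp} grows linearly in $q$.

The proof rests on a sharp comparison between linear and optimal estimation of a log-concave scalar in independent log-concave noise (Theorem~\ref{thm:scalar}). The cases where the two coincide are characterized in~\cite{akyol}, and near-optimality of linear maps under log-concave errors is proved in~\cite{foucart} for an optimal recovery problem. The best constant we can extract from earlier work is $(2\pi/e)^2\approx5.34$. It follows from the usual entropy lower bound on the MMSE and the inequality $h(\xi)\ge\log(e\sigma)$ for log-concave $\xi$ with variance $\sigma^2$~\cite{melbourne}. We show that the optimal constant is $2$. We also reverse, for log-concave noise, the superadditivity of the inverse variance of Pitman estimators~\cite{kagan}, up to twice the number of blocks (Lemma~\ref{lem:blocks}).

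\section{Background and Problem Formulation}
We use the acyclic SCM of~\cite{du22},
\begin{align*}
X&=\gamma Y+BX+\varepsilon_X,\\
Y&=(\beta+\alpha(U))^\top X+\varepsilon_Y .
\end{align*}
We always condition on $U=u$ and identify the environment with $\alpha=\alpha(u)$. The vector $\beta$ is supported on the parents of $Y$. The vector $\alpha$ ranges over all vectors supported on a fixed nonempty set $\PE$ of parents. Let $\CH=\{j:\gamma_j\ne0\}$ be the set of children of $Y$, and let $q=|\CH|$. The following is assumed throughout.

\begin{assumption}\label{as:basic}
We have $q\ge1$. The noise variables are independent and have densities, zero means and finite variances. Their laws do not depend on the environment.
\end{assumption}

We call a feature \emph{matched} if, for all $\alpha$,
\begin{equation}
F_\alpha(X)\triangleq\E_l[X_k|X_S;U=u]=(\lambda_{k,S}\,\alpha+\eta_{k,S})^\top X \label{feature}
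\end{equation}
with constants $\lambda_{k,S}\ne0$ and $\eta_{k,S}$. These are the features for which \cite[Theorem~1]{du22} gives~\eqref{imp}. One always exists: if $k$ is the first child in a causal order and $S$ is the set of non-descendants of $Y$, then~\eqref{feature} holds with $\lambda_{k,S}=\gamma_k$.

Fix a matched feature. A \emph{linear matching} is a predictor
\begin{equation}
\hat Y=\lambda(X)F_\alpha(X)+g(X), \label{matching}
\end{equation}
where the measurable functions $\lambda$ and $g$ do not depend on $\alpha$. We consider the minimax risk $\inf_{\lambda,g}\sup_\alpha\E(\hat Y-Y)^2$ over three nested classes, and denote it by
\begin{itemize}
\item $R_0$ when $\lambda$ is constant and $g$ is linear, as in~\eqref{imp};
\item $R_1$ when $\lambda$ is constant and $g$ is arbitrary;
\item $R_2$ when both are arbitrary.
\end{itemize}
The benchmark is $M=\E\Var(Y|X)$, the error of an oracle that knows the joint law in the test environment. Lemma~\ref{lem:reduce} shows that $M$ does not depend on $\alpha$, so $M\le R_2\le R_1\le R_0$.

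\section{The Price of Linear Matching}
\subsection{A Motivating Example}
\begin{example}
The toy model of~\cite{du22} is
\[
Y=a(U)X_1+X_2+N_Y,\qquad X_3=Y+X_1+N_3,
\]
with noise of unit variance. For $F=\E_l[X_3|X_1,X_2;U]$, relation~\eqref{imp} gives the predictor $(F+X_3)/2-X_1$, whose error is $1/2$. If $N_Y$ and $N_3$ have the same law, this is the MMSE estimator, by symmetry.

Now let $N_3=E-1$ and $N_Y=1-E'$, where $E,E'$ are independent standard exponentials. Since $\min(E,E')$ is independent of $E-E'$,
\[
\E[Y|X,U]=\min(F,X_3)-X_1+\tfrac12,
\]
with error $1/4$. The linear relation has lost a factor of two. We will see that no log-concave noise is worse.
\end{example}

\subsection{The Optimal Matching}
Each child of $Y$ is a noisy measurement of it, and the parents together provide one more. Let $\mathcal I=\{0\}\cup\CH$ and
\[
W_0=(\beta+\alpha)^\top X,\qquad W_j=\frac{X_j-(BX)_j}{\gamma_j},\quad j\in\CH .
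\]
Then $W_i=Y+\xi_i$, where $\xi_0=-\varepsilon_Y$ and $\xi_j=\varepsilon_{X_j}/\gamma_j$ are independent. Write $\sigma_i^2=\Var\xi_i$.

For $J\subseteq\mathcal I$, let $D_J$ collect the differences $\xi_i-\xi_{i'}=W_i-W_{i'}$ with $i,i'\in J$, and put $D=D_{\CH}$. For any child $j$, define
\[
Z=\xi_j-\E[\xi_j|D],\qquad T=W_j-\E[\xi_j|D]=Y+Z .
\]
Thus $T$ is the Pitman estimator of $Y$ from its children. Finally, let
\[
v=\E[Z^2|D],\qquad V=\E v,\qquad \Delta=T-W_0=\varepsilon_Y+Z .
\]

\begin{lemma}\label{lem:reduce}
Both $T$ and $v$ are functions of $X$ that do not depend on $\alpha$. In every environment,
\begin{equation}
M=\E\Var(\varepsilon_Y|\Delta,D)=\E\Var(\xi_0|D_{\mathcal I}). \label{oracle}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\zeta=(\varepsilon_{X_j})_{j\notin\CH}$, which consists of the coordinates of $(I-B)X$ outside $\CH$. The map $X\mapsto(\zeta,W_{\CH})$ is a linear bijection free of $\alpha$. Hence $X$ and $(\zeta,D,T)$ determine each other through maps free of $\alpha$, which gives the first claim.

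By acyclicity, the parents of $Y$, and therefore $W_0$, are linear functions of $\zeta$. So in each environment $X$ carries the same information as $(\zeta,D,\Delta)$. Now $Y=W_0+\varepsilon_Y$, the vector $\zeta$ is independent of $(\xi_i)_{i\in\mathcal I}$, and $(D,\Delta)$ is equivalent to $D_{\mathcal I}$. This proves~\eqref{oracle}.
\end{IEEEproof}

By~\eqref{feature}, $F_\alpha-\lambda_{k,S}W_0$ is a fixed linear function of $X$. We may therefore replace $F_\alpha$ by $W_0$ in~\eqref{matching} without changing any of the three classes.

\begin{theorem}\label{thm:opt}
Under Assumption~\ref{as:basic},
\[
R_0=\Big(\sum_{i\in\mathcal I}\sigma_i^{-2}\Big)^{-1},\quad
R_1=\frac{\sigma_0^2V}{\sigma_0^2+V},\quad
R_2=\E\frac{\sigma_0^2v}{\sigma_0^2+v}.
\]
In every environment, predictor~\eqref{imp} has risk $R_0$, and the linear matching
\begin{equation}
\hat Y^*=\frac{v\,W_0+\sigma_0^2\,T}{v+\sigma_0^2} \label{best}
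\end{equation}
has risk $R_2$. Replacing $v$ by $V$ in~\eqref{best} gives risk $R_1$.
\end{theorem}
\begin{IEEEproof}
The average of the $W_i$ with weights proportional to $\sigma_i^{-2}$ belongs to the first class. Its error has the same covariance with every $\xi_i$. It is thus uncorrelated with $\zeta$ and with all $W_j-W_0$, which span the coordinates of $X$. So this average is the LMMSE estimator in each environment. Every member of the first class is linear in $X$, and the formula for $R_0$ follows.

For a function $\lambda$ of $D$, the predictor $\lambda W_0+(1-\lambda)T$ has error $(1-\lambda)Z-\lambda\varepsilon_Y$ and risk $\E[(1-\lambda)^2v+\lambda^2\sigma_0^2]$. This gives the stated risks.

For the lower bounds we use a flat prior, as in~\cite{girshick}. The error of $\lambda(X)W_0+g(X)$ is $Z-\lambda(X)\Delta+\tilde g(X)$, where $\tilde g=g+(\lambda-1)T$. Fix $l\in\PE$. Let $\alpha_l=t$ be uniform on $[-n,n]$, and let the other coordinates of $\alpha$ vanish. Then
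\[
T=\beta^\top X+X_l\,t',\qquad t'=t+\Delta/X_l ,
\]
where $\beta^\top X$ and $X_l$ are functions of $\zeta$, and $X_l\ne0$ almost surely. So $X$ is a fixed function of $(\zeta,D,t')$.

Fix $K<n$ and let $\mathcal E_K=\{|\Delta|\le K|X_l|\}$. Given the noise variables, on $\mathcal E_K$ the variable $t'$ has density $1/(2n)$ throughout $[K-n,n-K]$. Hence the average risk is at least $(1-K/n)r_K$, where
\[
r_K=\inf\E\big[(Z-\lambda\Delta+\tilde g)^2\,\one_{\mathcal E_K}\big].
\]
Here $\tilde g$ ranges over functions of $(\zeta,D)$. So does $\lambda$ in the case of $R_2$, while $\lambda$ is constant in the case of $R_1$. Letting $n\to\infty$ shows that the minimax risk is at least $r_K$.

As $K\to\infty$, the conditional second moment matrix of $(1,\Delta,Z)\one_{\mathcal E_K}$ given $(\zeta,D)$ increases to that of $(1,\Delta,Z)$. The limiting $(1,\Delta)$ block is $\mathrm{diag}(1,\sigma_0^2+v)$, which is nonsingular. So the conditional minimum over $(\lambda,\tilde g)$ increases to $\sigma_0^2v/(\sigma_0^2+v)$, and monotone convergence gives $R_2$. For constant $\lambda$, minimizing over $\tilde g$ leaves a quadratic in $\lambda$ that increases pointwise to $(1-\lambda)^2V+\lambda^2\sigma_0^2$. Its coefficients converge, hence so does its minimum, which gives $R_1$.
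\end{IEEEproof}

\subsection{Comparison with the MMSE Estimator}
Without a condition on the noise, $R_2/M$ is unbounded. To see this, let the children's $\xi_j$ be uniform on $[-\frac12,\frac12]$, and let $\varepsilon_Y$ be a random sign plus an independent uniform variable on $[-\epsilon,\epsilon]$, with $\epsilon<\frac12$. The sign can be read from $W_j-W_0$, so $M\le\epsilon^2/3$. In contrast, $R_2\ge\E[v/(1+v)]>0$ for all $\epsilon$. This leads to our main assumption, which covers Gaussian, uniform, Laplace, logistic and exponential noise.

\begin{assumption}\label{as:lc}
The noise variables of $Y$ and of its children have log-concave densities.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:basic} and~\ref{as:lc},
\[
R_2\le2M,\qquad R_1\le4M,\qquad R_0\le2(q+1)M .
\]
If $q=1$, then $R_0=R_1=R_2\le2M$. For every graph with $q\ge1$ and all edge weights, there is log-concave noise with $R_1=R_2=2M$, and there is log-concave noise with $R_0=(q+1)M$.
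\end{theorem}

The proof is completed in Section~\ref{sec:proof}. The constant for $R_2$ is exact for all $q$. For $q\ge2$, we determine the constants for $R_1$ and $R_0$ only within a factor of two.

\begin{remark}
The feature, the predictor~\eqref{best} and its risk depend on the law of $\varepsilon_Y$ only through $\sigma_0^2$. Suppose the test environment also replaces this law by another centered log-concave law with the same variance. Then the same $\hat Y^*$ is within a factor of two of an oracle that knows both $\alpha$ and the new law.
\end{remark}

\section{LMMSE versus MMSE for Log-Concave Noise}\label{sec:proof}
We use three classical facts.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave~\cite{prekopa}. In particular, so are convolutions of log-concave densities.
\item[(F2)] If $\xi,\xi'$ are independent with log-concave densities, then $\E[\xi\,|\,\xi+\xi'=x]$ is nondecreasing in $x$~\cite{efron}.
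\item[(F3)] A positive variable $L$ with a log-concave survival function satisfies $\E L^2\le2(\E L)^2$~\cite{barlow}.
\end{enumerate}

\subsection{A Sharp Scalar Inequality}
\begin{theorem}\label{thm:scalar}
If $\xi$ and $\xi'$ are independent real random variables with log-concave densities, then
\[
\E\Var(\xi\,|\,\xi+\xi')\ge\frac12\cdot\frac{\Var\xi\,\Var\xi'}{\Var\xi+\Var\xi'} .
\]
Equality holds when $\xi$ and $-\xi'$ are exponential with the same rate.
\end{theorem}

In this subsection, $\Delta$ denotes any real variable with a log-concave density $f$. For a nondecreasing $1$-Lipschitz function $\varphi$, write $A=\varphi(\Delta)$ and $\bar A=\Delta-A$. We will deduce Theorem~\ref{thm:scalar} from the inequality
\begin{equation}
2\Cov(A,\bar A)\Var\Delta\ge\Cov(A,\Delta)\Cov(\bar A,\Delta). \label{key}
\end{equation}

Call $f$ \emph{regular} if it vanishes outside a compact interval, on which it is smooth and positive with $(\log f)''<0$. A \emph{staircase} is a continuous piecewise linear function on that interval with finitely many kinks and slopes in $\{0,1\}$.

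The first lemma reduces staircases to those with one kink. Inequality~\eqref{cell} in its proof is familiar from the uniqueness theory of locally optimal quantizers~\cite{trushkin}.

\begin{lemma}\label{lem:kink}
Let $f$ be regular. For every staircase, there is a staircase with at most one kink that has the same $\Cov(A,\Delta)$ and at least as large a $\Var A$.
\end{lemma}
\begin{IEEEproof}
Suppose the given staircase has $n$ kinks. Consider the staircases with at most $n$ kinks that vanish at the left endpoint and have the given $\Cov(A,\Delta)$. They form a compact set in the uniform norm, so some $\varphi$ among them maximizes $\Var A$. Assume that $\varphi$ has interior kinks $t_1<\cdots<t_m$ with $m\ge2$.

Let $s_i\in\{\pm1\}$ be the left slope minus the right slope at $t_i$. For small $z\in\mathbb R^m$, moving each $t_i$ to $t_i+s_iz_i$ turns $A$ into
\[
A_z=A+\sum_{i=1}^m\int_0^{z_i}\one\{\Delta>t_i+s_iy\}\,dy .
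\]
Both $\Var A_z$ and $\Cov(A_z,\Delta)$ are $C^2$ near $z=0$. The partial derivatives of the latter at $0$ are $\Cov(\Delta,\one\{\Delta>t_i\})>0$. So there is a Lagrange multiplier $\nu$ with
\begin{equation}
\Cov(A-\nu\Delta,\one\{\Delta>t_i\})=0,\qquad i=1,\ldots,m. \label{first}
\end{equation}
The variables $A$ and $\bar A$ are nondecreasing and nonconstant in $\Delta$, so both have positive covariance with these indicators. Hence $0<\nu<1$.

The kinks cut the support into cells $C_0,\ldots,C_m$, with probabilities $p_i$ and conditional means $\mu_i=\E[\Delta|\Delta\in C_i]$. Let
\[
G(x)=\varphi(x)-\nu x-\E(A-\nu\Delta).
\]
By~\eqref{first}, $G$ has conditional mean zero on each cell. It is affine there, so $G(\mu_i)=0$. Its slopes alternate between $1-\nu$ and $-\nu$. With $d_i^-=t_i-\mu_{i-1}$ and $d_i^+=\mu_i-t_i$, it follows that
\begin{equation}
s_iG(t_i)=|G(t_i)|,\qquad \frac{|G(t_i)|}{d_i^-}+\frac{|G(t_i)|}{d_i^+}=1 . \label{slopes}
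\end{equation}

Up to a constant, the Lagrangian is $\Var(A_z-\nu\Delta)$. Half of its Hessian at $0$ is the quadratic form
\[
Q(z)=\Var\Big(\sum_iz_i\one\{\Delta>t_i\}\Big)-\sum_if(t_i)|G(t_i)|z_i^2 .
\]
At a constrained maximum, $Q\le0$ on the tangent hyperplane of the constraint, which is nonzero since $m\ge2$. We show that $Q$ is in fact positive definite.

Let $y_i$ be the value on $C_i$ of the centered variable in the first term. That term is then $\sum_ip_iy_i^2$, and $z_i=y_i-y_{i-1}$. By~\eqref{slopes} and the Cauchy--Schwarz inequality,
\begin{equation}
|G(t_i)|z_i^2\le d_i^-y_{i-1}^2+d_i^+y_i^2 . \label{cs}
\end{equation}
For a cell $[s,t]$ with probability $p$ and conditional mean $\mu$, integration by parts gives
\begin{align}
&f(s)(\mu-s)+f(t)(t-\mu)\nonumber\\
&\qquad=p+\int_s^t(x-\mu)(\log f)'(x)f(x)\,dx<p, \label{cell}
\end{align}
because $(\log f)'$ is strictly decreasing. Multiply~\eqref{cs} by $f(t_i)$ and sum over $i$. By~\eqref{cell}, the resulting coefficient of each $y_i^2$ is less than $p_i$. So $Q(z)>0$ for $z\ne0$, a contradiction.
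\end{IEEEproof}

\begin{lemma}\label{lem:hinge}
Inequality~\eqref{key} holds when $f$ is regular and $\varphi$ is a staircase with at most one kink.
\end{lemma}
\begin{IEEEproof}
Without a kink, both sides vanish. Otherwise, translate the kink to $0$. Since~\eqref{key} is symmetric in $A$ and $\bar A$, we may take $A=\Delta_+$ and $\bar A=-\Delta_-$. With $m_\pm=\E\Delta_\pm$, inequality~\eqref{key} becomes
\begin{equation}
\sum_{\pm}\frac{m_+m_-}{\E\Delta_\pm^2-m_\pm^2+m_+m_-}\ge\frac12 . \label{hinge}
\end{equation}
The denominators are $\Cov(A,\Delta)$ and $\Cov(\bar A,\Delta)$, and they are positive. It suffices to prove~\eqref{hinge} for another law with the same $m_\pm$ and at least as large $\E\Delta_\pm^2$. We construct one by the standard method of counting sign changes.

Let $p=\Prob(\Delta>0)$. After a reflection, $p^2/m_+\le(1-p)^2/m_-$. After a scaling, $m_+=p$, and so $m_-\le(1-p)^2/p$.

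\emph{The right half-line.} On $(0,\infty)$, the function $f_*(x)=pe^{-x}$ has the same mass and first moment as $f$, and it differs from $f$. By log-concavity, $\{x\in\mathbb R:f(x)>f_*(x)\}$ is an interval. Its endpoints satisfy $x_1<x_2$ and $x_2>0$. If $x_1\le0$, then $\int_0^\infty(x-x_2)(f-f_*)\,dx<0$, which is impossible. Hence $f\le f_*$ on $(-\infty,0]$. Moreover,
\[
\int_0^\infty(x-x_1)(x-x_2)(f-f_*)\,dx\le0,
\]
so $f_*$ has the larger second moment on $(0,\infty)$.

\emph{The left half-line.} For $0\le c\le\log(1/p)$, define $\kappa\ge0$ by $pe^c(1+\kappa)=1$. Let $f_c$ be the density of $E-\kappa E'-c$, with $E,E'$ independent standard exponentials. It equals $f_*$ on $(-c,\infty)$ and is log-affine or zero on $(-\infty,-c)$.

At $c=0$, the moment $\int_{-\infty}^0|x|f_c\,dx$ equals $(1-p)^2/p\ge m_-$. At $c=\log(1/p)$, it is at most $m_-$, because $f\le f_c$ on $(-c,0)$ and $f_c$ has no mass further left. By continuity, we can choose $c$ so that it equals $m_-$. The set $\{x<0:f(x)>f_c(x)\}$ lies to the left of $-c$, so it is an interval. The same quadratic test function argument shows that $f_c$ has at least as large a second moment on $(-\infty,0)$. It remains to verify~\eqref{key} for $f_c$.

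\emph{The computation.} Put $y=1+\kappa$, $x=y+c$ and $\omega=1+(y-1)^2$. Under $f_c$, we have $p=e^{y-x}/y$ and $\E\Delta=2-x$. Also $\Var\Delta=\omega$ and
\[
\Cov(A,\Delta)=px,\qquad\Cov(A,\bar A)=p(p+x-2).
\]
So~\eqref{key} is equivalent to
\begin{equation}
e^{y-x}(x^2+2\omega)\ge y\,\omega\,(4-x),\qquad 1\le y\le x. \label{twovar}
\end{equation}
This is clear for $x\ge4$. At $x=y$, the left side minus the right side is $(y-1)^2(y-2)^2\ge0$. It is therefore enough to show that $e^{-x}(x^2+2\omega)/(4-x)$ is nondecreasing on $[y,4)$. Its derivative has the sign of
\[
2x(4-x)-(3-x)(x^2+2\omega).
\]
This is positive for $3\le x<4$. For $x<3$, the bound $\omega\le1+(x-1)^2$ shows that it is at least $3(x-1)(x-2)^2\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:scalar}]
Since $\Cov(A,\bar A)=\Cov(A,\Delta)-\Var A$, Lemmas~\ref{lem:kink} and~\ref{lem:hinge} give~\eqref{key} for regular $f$ and all staircases. On a compact interval, every nondecreasing $1$-Lipschitz function is a uniform limit of staircases, so~\eqref{key} holds for all such $\varphi$.

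Every log-concave density is a limit of regular ones in $L^1((1+x^2)\,dx)$: convolve with a narrow Gaussian, multiply by $e^{-\epsilon x^2}$, truncate and normalize. As $\varphi$ grows at most linearly, \eqref{key} holds for all log-concave $f$.

Now take $\Delta=\xi+\xi'$, which is log-concave by (F1), and $\varphi(x)=\E[\xi|\Delta=x]$. By (F2), both $\varphi(x)$ and $x-\varphi(x)$ are nondecreasing on the interior of the support. Thus $\varphi$ extends to a nondecreasing $1$-Lipschitz function on $\mathbb R$. We have $\Cov(A,\Delta)=\Var\xi$ and $\Cov(\bar A,\Delta)=\Var\xi'$, while
\[
\Cov(A,\bar A)=\Var\xi-\Var A=\E\Var(\xi|\Delta).
\]
So~\eqref{key} is the claim. The case of equality was computed in Example~1.
\end{IEEEproof}

\subsection{Several Measurements}
For nonempty $J\subseteq\mathcal I$, let $V_J=\E\Var(\xi_i|D_J)$, which is the same for all $i\in J$. Thus $V_{\{i\}}=\sigma_i^2$, $V_{\CH}=V$ and $V_{\mathcal I}=M$. The next lemma uses the overlap of a density with its translates, as in the Ziv--Zakai bound~\cite{ziv} and in radial mean bodies~\cite{gardner}.

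\begin{lemma}\label{lem:blocks}
Under Assumptions~\ref{as:basic} and~\ref{as:lc}, every partition $J_1,\ldots,J_m$ of $\mathcal I$ satisfies
\[
\frac1M\le2\Big(\sum_{r=1}^mV_{J_r}^{-1/2}\Big)^2\le2m\sum_{r=1}^m\frac1{V_{J_r}} .
\]
\end{lemma}
\begin{IEEEproof}
Let $f_r$ be the density of $\xi_{J_r}$. Independently for each block, draw a height $H_r$ uniformly from $(0,f_r(\xi_{J_r}))$. The set $\{t:f_r(\xi_{J_r}+t\one)\ge H_r\}$ is an interval containing $0$. Denote its length by $\Lambda_r$ and its right endpoint by $L_r$. For $t\ge0$,
\[
S_r(t)\triangleq\Prob(L_r>t)=\int\min\{f_r(x),f_r(x+t\one)\}\,dx .
\]
This is log-concave by (F1). The same argument along one line shows that the survival function of $L_r$ given $D_{J_r}$ is log-concave.

First condition on $D_{J_r}$ and fix $i\in J_r$. Given also $H_r$, the variable $\xi_i$ is uniform on an interval of length $\Lambda_r$, and $L_r$ is uniform on $(0,\Lambda_r)$. These intervals are nested as $H_r$ varies, so their midpoints differ by at most half the difference of their lengths. With all moments conditional on $D_{J_r}$, this and (F3) give
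\[
\Var\xi_i\le\tfrac1{12}\E\Lambda_r^2+\tfrac14\Var\Lambda_r=\Var L_r\le\tfrac12\E L_r^2 .
\]
Averaging, $\rho_r\triangleq(2/\E L_r^2)^{1/2}\le V_{J_r}^{-1/2}$.

Next, reveal all the heights in addition to $D_{\mathcal I}$. Then $\xi_0$ is uniform on an interval, and its distance to the right endpoint is $\min_rL_r$. Hence
\[
M\ge\tfrac14\E\min_rL_r^2=\tfrac12\int_0^\infty t\prod_rS_r(t)\,dt .
\]
By log-concavity, $S_r(t)-e^{-\rho_rt}$ changes sign at most once, from positive to negative. Its integral against $t\,dt$ is zero. So its integral against $t\,dt$ times a nonincreasing function is nonnegative. Replacing the $S_r$ by $e^{-\rho_rt}$ one at a time gives $M\ge\frac12(\sum_r\rho_r)^{-2}$. This proves the first inequality, and the second is Cauchy--Schwarz.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Given $D$, the density of $Z$ is proportional to a product of translates of the densities of the children's $\xi_j$, so it is log-concave. Also, $\varepsilon_Y$ is independent of $(Z,D)$. Applying Theorem~\ref{thm:scalar} conditionally on $D$ in~\eqref{oracle} gives
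\[
M\ge\frac12\E\frac{\sigma_0^2v}{\sigma_0^2+v}=\frac{R_2}2 .
\]
Lemma~\ref{lem:blocks} with the blocks $\{0\}$ and $\CH$ gives $R_1\le4M$. With singleton blocks it gives $R_0\le2(q+1)M$. If $\CH=\{j\}$, then $v=\sigma_j^2$ and the three risks agree.

For sharpness, let each $\xi_i$ be a centered exponential with rate $\theta_i$, and put $\theta=\sum_{j\in\CH}\theta_j$. The minimum of independent exponentials is independent of their differences, and its rate is the sum of their rates. Therefore $v=\theta^{-2}$ and
\[
M=\frac1{(\theta_0+\theta)^2},\qquad R_1=R_2=\frac1{\theta_0^2+\theta^2},
\]
while $R_0=(\sum_i\theta_i^2)^{-1}$. Taking $\theta_0=\theta$ gives $R_1=R_2=2M$. Taking all rates equal gives $R_0=(q+1)M$.
\end{IEEEproof}

\section{Algorithm}
We defined $\hat Y^*$ through the parameters of the SCM. Given a matched feature, it can also be computed without the graph, from the laws of two labeled environments with $\alpha(u_1)\ne\alpha(u_2)$. The following procedure is exact at the population level; we make no finite-sample claim.

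\smallskip
\emph{Step 1: Recover the assignment of $Y$.} Let $\Sigma_i$ be the covariance matrix of $(X,Y)$ in environment $u_i$. Put $b_i=\beta+\alpha(u_i)$ and $w_i=(-b_i^\top,1)^\top$. Since only one assignment changes, the precision matrices differ by a term of rank two (see, e.g., \cite{squires}):
\[
\Sigma_1^{-1}-\Sigma_2^{-1}=\frac{w_1w_1^\top-w_2w_2^\top}{\sigma_0^2}=\delta\bar w^\top+\bar w\delta^\top,
\]
where $\delta=(w_1-w_2)/\sigma_0^2\ne0$ and $\bar w=(w_1+w_2)/2$. The last column of this matrix is $\delta$. It then determines $\bar w$, because $w\mapsto\delta w^\top+w\delta^\top$ is injective.

The vector $\delta$ is supported on the parents of $Y$, which are uncorrelated with $\varepsilon_Y$. So $\delta^\top\Sigma_1w_1=0$. As $w_1=\bar w+\sigma_0^2\delta/2$, we obtain
\[
\sigma_0^2=-2\,\delta^\top\Sigma_1\bar w\,/\,\delta^\top\Sigma_1\delta,
\]
and with it $b_1$ and $b_2$. In environment $u_1$, we can then compute
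\[
a=\Cov(X,Y-b_1^\top X)/\sigma_0^2=(I-B)^{-1}\gamma .
\]

\smallskip
\emph{Step 2: Fit the invariant functions.} Let $\ell(X)=a^\top X/\|a\|^2$ and $X^\perp=X-\ell(X)a$. Moving $X$ along $a$ fixes $\zeta$ and shifts $\ell(X)$ and all the children's $W_j$ by the same amount. So $X^\perp$ is linearly equivalent to $(\zeta,D)$, and $\ell(X)-W_j$ is a function of it. Consequently, in either training environment,
\begin{align*}
T&=\ell(X)+\E[Y-\ell(X)\,|\,X^\perp],\\
v&=\Var(Y-\ell(X)\,|\,X^\perp).
\end{align*}

\smallskip
\emph{Step 3: Match in the test environment.} Let $F_1$ and $F_2$ be the feature in the two training environments, viewed as linear functions. By~\eqref{feature}, $F_1(x)-F_2(x)=\lambda_{k,S}(b_1-b_2)^\top x$, which determines $\lambda_{k,S}$. Compute $F_\alpha$ from the unlabeled test law, set
\[
W_0=b_1^\top X+\frac{F_\alpha(X)-F_1(X)}{\lambda_{k,S}},
\]
and output~\eqref{best}. As with~\eqref{imp}, the only quantity fitted in the test environment is one linear regression.

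\end{document}
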